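# MIXED SYMMETRIC DUALITY WITHOUT HESSIAN HYPOTHESES

Claude

*Autonomous unpublished manuscript*

Strong and converse duality theorems are proved for mixed symmetric dual programs with support functions over closed convex cones. The kernel need only be continuously differentiable, and it may couple the Wolfe and Mond–Weir variables. The usual Hessian hypotheses are replaced by the requirement that the optimal point be an essential critical point, in a topological sense, of one reduced function. A supplementary condition is needed only when the Mond–Weir slack vanishes. For real analytic reduced functions with an isolated critical point, in any number of variables other than five, the requirement is also necessary for the theorem to hold for all such kernels and cones.

**Key Words :** Symmetric Duality; Nondifferentiable Programming; Support Function; Essential Critical Point; Bordered Hessian

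## 1. INTRODUCTION

The study of symmetric dual programs began with Dorn [9] and Dantzig, Eisenberg and Cottle [7]. Bazaraa and Goode [4] admitted cone constraints, Mond and Weir [16] gave a pair suited to pseudoconvex functions, and Mond and Schechter [15] added support functions. Chandra, Husain and Abha [5] combined the Wolfe and Mond–Weir pairs in a mixed pair, which Yang, Teo and Yang [20] extended to objectives with support functions.

The strong duality theorem of [20] concerns a twice differentiable kernel $f(x^1,y^1)+g(x^2,y^2)$. It assumes that the Hessian of $f$ in $y^1$ is nonsingular, that the Hessian of $g$ in $y^2$ is definite, and that the Mond–Weir slack is nonzero. Multiobjective, second order and higher order pairs were studied afterwards; see [1, 2, 3, 10]. To our knowledge, these later theorems retain nonsingularity or definiteness assumptions on matrices of second derivatives. Minimax theory [18] avoids second derivatives, but relies on global convexity assumptions.

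In this paper we prove strong duality for a general $C^1$ kernel under a local topological hypothesis. We perturb the optimal solution and follow a critical value, instead of using the Fritz John conditions. The resulting theorem contains that of [20], and it applies to degenerate saddle points whose Hessian is zero. Under a supplementary condition it also covers a vanishing slack. We then show that the hypothesis cannot be weakened for isolated critical points of analytic functions of $k\ne5$ variables. The corresponding necessity questions for $k=5$ and for nonisolated critical points are not settled here.

The topological tools are adapted from earlier work. Lemmas 1 and 2 are variants of known results on the stability of critical values; see Reeken [17], Marino and Prodi [13], and Degiovanni and Lancelotti [8], whose essential values suggested our terminology. The idea behind Lemma 4, eliminating an isolated critical point by cobordism methods, goes back at least to King [11]. The new results are Theorems 2–4.

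## 2. PRELIMINARIES

For a nonempty compact convex set $C$, write $s(x|C)=\max\{x^Tw:w\in C\}$. Its subdifferential at $x$ is $\{w\in C:x^Tw=s(x|C)\}$. For a closed convex cone $X$, write $X^*=\{q:q^Tx\ge0\text{ for all }x\in X\}$, so that $X^{**}=X$. The partial gradients of $K(x,y)$ are $\nabla_1K$ and $\nabla_2K$. A function has a Hessian at a point if its gradient is differentiable there. Smooth means $C^\infty$.

*Definition 1* — A function $\varphi$ is pseudoconvex at $a$ if $(y-a)^T\nabla\varphi(a)\ge0$ implies $\varphi(y)\ge\varphi(a)$. It is strictly pseudoconvex at $a$ if the last inequality is strict for $y\ne a$. It is (strictly) pseudoconcave at $a$ if $-\varphi$ is (strictly) pseudoconvex there.

Let $E$ be an affine subspace of a Euclidean space. Let $\varphi$ be a $C^1$ function on a neighbourhood of $a$ in $E$, with $a$ a critical point and $c=\varphi(a)$. In the rest of this section gradients are taken within $E$. Put
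$$B_r=\{y\in E:|y-a|\le r\},\qquad S_r^{\pm}=\{y\in B_r:\pm(\varphi(y)-c)>0\}.$$
A nonempty set $A\subset S$ is contractible in $S$ if its inclusion in $S$ is homotopic to a constant map.

*Definition 2* — The critical point $a$ is *essential* if one of the following holds:

- (A) $a$ is a strict local minimum or maximum (this includes $\dim E=0$);
- (B) $a$ is an isolated critical point and, for one of the two signs, there is $r_0>0$ such that every $S^\pm_\rho$ with $0<\rho<r_0$ contains a nonempty compact set which is not contractible in $S^\pm_{r_0}$.

*Definition 3* — The critical point $a$ is *tame* if, for some $r_0>0$, $\varphi$ is smooth near each point of $B_{r_0}\setminus\{a\}$ and
$$y\in B_{r_0}\setminus\{a\},\quad \nabla\varphi(y)=\lambda(y-a)\quad\Longrightarrow\quad\lambda(\varphi(y)-c)>0. \tag{1}$$
Its *links* are $L^\pm=\{y\in E:|y-a|=r_0,\ \pm(\varphi(y)-c)\ge0\}$. An empty link is regarded as not contractible.

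By (1), a tame critical point is isolated, and $c$ is a regular value of $\varphi$ on each sphere $|y-a|=\rho$ with $0<\rho\le r_0$.

Every isolated critical point of a real analytic function is tame, by the following standard argument (cf. [14]). If (1) failed arbitrarily near $a$, the semianalytic curve selection lemma [12] would give an analytic arc $\gamma$ starting at $a$ along which it fails. Along the arc $\lambda$ is nonzero, and hence of constant sign. Since $(\varphi\circ\gamma)'=\frac12\lambda\,(|\gamma-a|^2)'$, the function $\varphi\circ\gamma-c$ initially has the sign of $\lambda$, a contradiction.

**Lemma 1** — Let $0<r_1<r_2$, and let $\psi$ be $C^1$ near $B_{r_2}$ with $|\nabla\psi|\ge\mu>0$ on $B_{r_2}\setminus B_{r_1}$. Suppose that $0<\beta-\alpha<\mu(r_2-r_1)/2$, and that $\psi$ has no critical point in $B_{r_2}$ with value in $[\alpha,\beta]$. Then there is a continuous map
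$$B_{r_1}\cap\{\psi\le\beta\}\to B_{r_2}\cap\{\psi\le\alpha\}$$
which fixes the points where $\psi\le\alpha$.

PROOF : The field $-\nabla\psi/|\nabla\psi|$ is continuous on the compact set $Z=B_{r_2}\cap\{\alpha\le\psi\le\beta\}$. Approximating it, we obtain a smooth field $\xi$ on $E$ with $|\xi|\le1$ everywhere and $\xi^T\nabla\psi\le-|\nabla\psi|/2$ on $Z$.

Along trajectories in $Z$, $\psi$ decreases at a rate bounded away from zero. To pass within $Z$ from $B_{r_1}$ to the boundary of $B_{r_2}$, a trajectory would have to lower $\psi$ by at least $\mu(r_2-r_1)/2>\beta-\alpha$. Hence each trajectory starting in $Z\cap B_{r_1}$ reaches the level $\alpha$ inside $B_{r_2}$. It does so transversally, so the hitting time is continuous. Send each point of $Z\cap B_{r_1}$ to its hitting point and fix the remaining points. □

**Lemma 2** — Let $a$ be essential. For every sufficiently small $r>0$ there is $\delta>0$ with the following property. If $\psi$ is $C^1$ near $B_r$ and $|\psi-\varphi|+|\nabla\psi-\nabla\varphi|\le\delta$ on $B_r$, then $\psi$ has a critical point $b\in B_r$ with
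$$\min_{B_r}(\psi-\varphi)\le\psi(b)-\varphi(a)\le\max_{B_r}(\psi-\varphi). \tag{2}$$

PROOF : Denote the two bounds in (2) by $l_-$ and $l_+$. The assertion is unchanged if both functions change sign. In case (A) we may thus assume that $a$ is the only minimizer of $\varphi$ on $B_r$. For small $\delta$, a minimizer $b$ of $\psi$ on $B_r$ is interior, and $c+l_-\le\psi(b)\le\psi(a)\le c+l_+$.

In case (B) we may assume that the sign is minus. Let $r\le r_0$ be so small that $a$ is the only critical point in $B_r$, and put
$$2\mu=\min\{|\nabla\varphi(y)|:r/3\le|y-a|\le r\}.$$
Choose $\rho<r/3$ with $\varphi\le c+\mu r/6$ on $B_\rho$. Choose a nonempty compact set $A\subset S_\rho^-$ which is not contractible in $S^-_{r_0}$, and take
$$0<\delta<\min\{\mu,\ \mu r/24,\ (c-\max\nolimits_A\varphi)/3\}.$$

Suppose that no critical point satisfies (2). By compactness there is $\varepsilon\in(0,\delta)$ such that $\psi$ has no critical point in $B_r$ with value in $I=[c+l_--\varepsilon,\ c+l_++\varepsilon]$.

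Apply Lemma 1 to $\varphi$, with radii $r/3,2r/3$ and levels $c+\varepsilon,\ c+\mu r/6$. This maps $B_\rho$ into $B_{2r/3}\cap\{\varphi\le c+\varepsilon\}$ and fixes $A$. On the image, $\psi\le c+l_++\varepsilon$.

Next apply Lemma 1 to $\psi$, with radii $2r/3,r$ and the interval $I$. This is allowed because $|\nabla\psi|\ge\mu$ on the annulus and $I$ has length at most $4\delta<\mu r/6$. The second map also fixes $A$, since $\psi\le c-2\delta\le c+l_--\varepsilon$ on $A$. On its image, $\varphi\le\psi-l_-\le c-\varepsilon$.

The composite maps the convex set $B_\rho$ into $S_r^-$ and fixes $A$. Thus $A$ is contractible in $S^-_{r_0}$, a contradiction. □

**Lemma 3** — The critical point $a$ is essential in each of the following cases:

- (i) $a$ is isolated, $E-a=V\oplus W$ for subspaces $V\neq\{0\}$ and $W$, and near $a$ we have $\varphi<c$ on $a+(V\setminus\{0\})$ and $\varphi\ge c$ on $a+W$;
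- (ii) $\varphi$ has a nonsingular Hessian at $a$;
- (iii) $a$ is tame and at least one link is not contractible.

PROOF : (i) For small $r_0$, the projection onto $V$ along $W$ maps $S_{r_0}^--a$ into $V\setminus\{0\}$. It fixes the small spheres of $V$ about $0$, and these are not contractible in $V\setminus\{0\}$.

(ii) The point is isolated. If the Hessian is positive definite, (A) holds. Otherwise apply (i) to its negative and positive eigenspaces.

(iii) We may assume that $L^-$ is not contractible. Since $c$ is a regular value on each sphere, there is a smooth vector field on $B_{r_0}\setminus\{a\}$ which has radial component $1$ and is tangent to $\{\varphi=c\}$. Its flow identifies all the spheres and preserves the sign of $\varphi-c$. If $L^-$ is empty, $a$ is therefore a strict local minimum.

Otherwise the flow identifies $S^-_{r_0}$ with $(0,r_0]\times\operatorname{int}L^-$, the first coordinate being the radius. Let $A_0$ be $L^-$ with an open collar of its boundary removed. Each compact set $\{\rho\}\times A_0\subset S^-_\rho$ is a deformation retract of the noncontractible space $S^-_{r_0}$. Hence (B) holds. □

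## 3. MIXED TYPE SYMMETRIC DUALITY

Write $x=(x^1,x^2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$ and $y=(y^1,y^2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}=\mathbb R^m$. Other vectors are split in the same way, and a block may be absent. Let $X=X_1\times X_2\subset\mathbb R^n$ and $Y=Y_1\times Y_2\subset\mathbb R^m$ be closed convex cones. Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets, and let $K:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be $C^1$.

*Primal Problem (MP)* — Minimize
$$P(x,y,z)=K(x,y)+s(x|C)-y^Tz+(y^1)^Tp^1,\qquad p:=z-\nabla_2K(x,y),$$
subject to
$$p\in Y^*,\qquad (y^2)^Tp^2\le0,\qquad x\in X,\qquad z\in D.$$

*Dual Problem (MD)* — Maximize
$$Q(u,v,w)=K(u,v)-s(v|D)+u^Tw-(u^1)^Tq^1,\qquad q:=w+\nabla_1K(u,v),$$
subject to
$$q\in X^*,\qquad (u^2)^Tq^2\le0,\qquad v\in Y,\qquad w\in C.$$

We call $p$ and $q$ the slacks. We say that *weak duality holds* if $\inf(MP)\ge\sup(MD)$. The following sufficient condition is proved in the usual way.

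**Theorem 1** — (Weak duality) Let $(x,y,z)$ and $(u,v,w)$ be feasible for (MP) and (MD). Suppose that $\Phi(\eta)=K(x,\eta)-\eta^Tz+(\eta^1)^Tp^1$ is pseudoconcave at $y$, and that $\Psi(\xi)=K(\xi,v)+\xi^Tw-(\xi^1)^Tq^1$ is pseudoconvex at $u$. Then $P(x,y,z)\ge Q(u,v,w)$.

PROOF : We have $\nabla\Phi(y)=-(0,p^2)$ and $\nabla\Psi(u)=(0,q^2)$. The constraints give $(v-y)^T\nabla\Phi(y)\le0$ and $(x-u)^T\nabla\Psi(u)\ge0$. Hence $\Phi(y)\ge\Phi(v)$ and $\Psi(x)\ge\Psi(u)$, and so
$$P\ge\Phi(v)+s(x|C)\ge K(x,v)+s(x|C)-s(v|D)\ge\Psi(x)-s(v|D)\ge Q.\qquad\square$$

Let $(\bar x,\bar y,\bar z)$ be feasible for (MP), with slack $\bar p$. From now on put
$$\Phi(y)=K(\bar x,y)-y^T\bar z+(y^1)^T\bar p^1,\qquad \bar\nu=(0,\bar p^2),\qquad E=\{y:\bar\nu^T(y-\bar y)=0\}.$$
Since $\nabla\Phi(\bar y)=-\bar\nu$, the point $\bar y$ is critical for the *reduced function* $\Phi|_E$. Our hypotheses are as follows.

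**(H1)** $\bar y$ is an essential critical point of $\Phi|_E$.

**(H2)** At least one of the following holds:

- (a) $\bar p^2\ne0$;
- (b) $\bar y^2\in Y_2$ (automatic if $m_2=0$);
- (c) $\Phi$ has a strict local maximum at $\bar y$, or $\Phi(y)=\Phi_1(y^1)+\Phi_2(y^2)$ and $\Phi_2$ has a strict local maximum at $\bar y^2$;
- (d) $\Phi$ has a nonsingular Hessian $H$ at $\bar y$, and $(0,d)^TH^{-1}(0,d)<0$ for all $d$ in some set $\Delta$ with $Y_2=\{y^2:d^Ty^2\ge0\text{ for all }d\in\Delta\}$.

For the nonnegative orthant, the inequalities in (d) hold if the diagonal entries of $H^{-1}$ in the second block are negative.

**Theorem 2** — (Strong duality) Let $(\bar x,\bar y,\bar z)$ be a locally optimal solution of (MP) satisfying (H1). Then there is $\bar w$ such that
$$P(\bar x,\bar y,\bar z)=Q(\bar x,\bar y,\bar w)$$
and $(\bar x,\bar y,\bar w)$ satisfies every constraint of (MD) except possibly $\bar y^2\in Y_2$. If (H2) also holds, then $(\bar x,\bar y,\bar w)$ is feasible for (MD). If, in addition, weak duality holds, both points are globally optimal.

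PROOF : Fix $x\in X$, $z\in D$ and any vector $p\in Y^*$, with the restriction that $p^2=0$ if $\bar p^2=0$. We first prove
$$\nabla_1K(\bar x,\bar y)^T(x-\bar x)+s(x|C)-s(\bar x|C)-\bar y^T(z-\bar z)+(\bar y^1)^T(p^1-\bar p^1)+(\bar y^2)^Tp^2\ge0. \tag{3}$$

For small $t\ge0$, put
$$(x_t,z_t,p_t)=(1-t)(\bar x,\bar z,\bar p)+t(x,z,p),\qquad \nu=(0,p^2),\qquad\nu_t=(0,p_t^2),$$
$$\Phi_t(y)=K(x_t,y)-y^Tz_t+(y^1)^Tp_t^1,\qquad E_t=\{y:\nu_t^Ty=(1-t)\bar\nu^T\bar y\}.$$
If $\bar\nu\ne0$, then
$$\pi_t(y)=y-t\,\frac{\nu^Ty}{\nu_t^T\bar\nu}\,\bar\nu$$
is the projection of $E$ onto $E_t$ along $\bar\nu$, and it is an affine bijection. If $\bar\nu=0$, then $E_t=E=\mathbb R^m$ and we let $\pi_t$ be the identity.

The function $\psi_t(y)=\Phi_t(\pi_t(y))$, $y\in E$, is $C^1$ in $(t,y)$, and $\psi_0=\Phi|_E$. Let $h=\partial_t\psi_t|_{t=0}$. On bounded subsets of $E$, we have $\psi_t\to\psi_0$ in $C^1$ and $\psi_t-\psi_0=th+o(t)$ uniformly. Since $\nabla\Phi(\bar y)=-\bar\nu$, the left side of (3) equals $h(\bar y)+s(x|C)-s(\bar x|C)$.

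Fix a small $r>0$, and let $B_r$ be the ball about $\bar y$ in $E$. By Lemma 2, for all small $t$ the function $\psi_t$ has a critical point $b_t\in B_r$ with
$$\psi_t(b_t)\le\Phi(\bar y)+t\max_{B_r}h+o(t). \tag{4}$$
The point $y_t=\pi_t(b_t)$ lies within $2r$ of $\bar y$ and is critical for $\Phi_t|_{E_t}$. Hence $\nabla\Phi_t(y_t)=-\lambda_t\nu_t$ for some real $\lambda_t$. If $\bar\nu=0$, take $\lambda_t=1$. If $\bar\nu\ne0$, continuity gives $\bar\nu^T\nabla\Phi_t(y_t)<0<\bar\nu^T\nu_t$ for small $r$ and $t$, so that $\lambda_t>0$. In both cases
$$z_t-\nabla_2K(x_t,y_t)=(p_t^1,\lambda_tp_t^2)\in Y^*,\qquad (y_t^2)^T(\lambda_tp_t^2)=\lambda_t(1-t)(\bar y^2)^T\bar p^2\le0.$$
Thus $(x_t,y_t,z_t)$ is feasible, and its objective value is $\psi_t(b_t)+s(x_t|C)$. The value at $(\bar x,\bar y,\bar z)$ is $\Phi(\bar y)+s(\bar x|C)$. Local optimality, (4) and the convexity of the support function give
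$$0\le t\Big[\max_{B_r}h+s(x|C)-s(\bar x|C)\Big]+o(t).$$
Divide by $t$, let $t\to0$, and then let $r\to0$. This proves (3).

Take $z=\bar z$ and $p=(\bar p^1,0)$ in (3). Then $\bar x$ minimizes the finite convex function $\nabla_1K(\bar x,\bar y)^Tx+s(x|C)$ over the cone $X$. By the optimality condition for convex minimization [18, Theorem 27.4], there is $\bar w\in C$ with
$$\bar x^T\bar w=s(\bar x|C),\qquad \bar q:=\bar w+\nabla_1K(\bar x,\bar y)\in X^*,\qquad \bar x^T\bar q=0. \tag{5}$$
Both terms $(\bar x^i)^T\bar q^i$ are nonnegative, so
$$(\bar x^1)^T\bar q^1=(\bar x^2)^T\bar q^2=0. \tag{6}$$
Taking $x=\bar x$ and $p=(\bar p^1,0)$ in (3) gives
$$\bar y^T\bar z=s(\bar y|D). \tag{7}$$
Taking $x=\bar x$, $z=\bar z$ and $p^2=0$ gives $(\bar y^1)^T(p^1-\bar p^1)\ge0$ for all $p^1\in Y_1^*$. Hence
$$\bar y^1\in Y_1,\qquad(\bar y^1)^T\bar p^1=0. \tag{8}$$
By (5)–(8), the stated constraints hold, and both objective values equal $K(\bar x,\bar y)+s(\bar x|C)-s(\bar y|D)$.

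We now deduce $\bar y^2\in Y_2$ from (H2). In case (a), (3) gives $(\bar y^2)^Tp^2\ge0$ for all $p^2\in Y_2^*$, as required. Case (b) is immediate.

It remains to consider (c) and (d) with $\bar p^2=0$. Suppose that $\bar y^2\notin Y_2$. Choose $d\in Y_2^*$ with $d^T\bar y^2<0$, taking $d\in\Delta$ in case (d), and put $\nu=(0,d)$. Applying Lemma 2 to $\Phi(y)+t\nu^Ty$ with arbitrarily small radii, we obtain points $y_t\to\bar y$, as $t\downarrow0$, with
$$\nabla\Phi(y_t)=-t\nu .$$
In particular $y_t\ne\bar y$. In the second alternative of (c), we apply the lemma to $\Phi_2$ alone and keep $y_t^1=\bar y^1$.

The point $(\bar x,y_t,\bar z)$ has slack $(\bar p^1,td)$, so it is feasible for small $t$. Local optimality therefore gives $\Phi(y_t)\ge\Phi(\bar y)$. This contradicts (c). In case (d), $y_t-\bar y=-tH^{-1}\nu+o(t)$, and so
$$\Phi(y_t)-\Phi(\bar y)=\tfrac12t^2\nu^TH^{-1}\nu+o(t^2)<0,$$
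again a contradiction. Hence $(\bar x,\bar y,\bar w)$ is feasible. The last assertion follows from the equality of the objective values. □

**Theorem 3** — (Converse duality) Let $(\bar u,\bar v,\bar w)$ be a locally optimal solution of (MD) with slack $\bar q$, and put
$$\Psi(u)=K(u,\bar v)+u^T\bar w-(u^1)^T\bar q^1.$$
Suppose that (H1) and (H2) hold with $(-\Psi,\bar u,\bar q,X_2)$ in place of $(\Phi,\bar y,\bar p,Y_2)$. Then there is $\bar z$ such that $(\bar u,\bar v,\bar z)$ is feasible for (MP) and the objective values are equal. If weak duality holds, both points are globally optimal.

PROOF : Replace $K$ by $\tilde K(v,u)=-K(u,v)$, interchange $X$ with $Y$, and interchange $C$ with $D$. The new primal minimizes $-Q$ under the constraints of (MD). The new dual maximizes $-P$ under the constraints of (MP). The function $\Phi$ becomes $-\Psi$, and Theorem 2 applies. □

## 4. NECESSITY OF THE HYPOTHESES

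Hypothesis (H2) cannot be omitted. Take $n=m=m_2=1$, $X=Y=\mathbb R_+$, $C=D=\{0\}$ and $K=x+(y+1)^2$. Then $(0,-1,0)$ is optimal and satisfies (H1), but $\bar y\notin Y$.

We turn to (H1). A reduced function is said to be *of type* $\varphi$ if, near $\bar y$, it agrees with $\varphi$ up to an additive constant and an affine isometry taking $\bar y$ to $0$.

**Theorem 4** — Let $k\ge1$ and $k\ne5$. Let $\varphi$ have a tame critical point at $0\in\mathbb R^k$, with $\varphi(0)=0$; for instance, let $\varphi$ be real analytic with an isolated critical point there. The following are equivalent:

- (I) The critical point is essential.
- (II) For every pair (MP), (MD), and every optimal solution $(\bar x,\bar y,\bar z)$ of (MP) which satisfies (H2) and has reduced function of type $\varphi$, some $(\bar x,\bar y,\bar w)$ is feasible for (MD).
- (III) At least one of the links $L^\pm$ is not contractible.

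If these conditions fail, there are counterexamples to (II) in which (MD) has no feasible point, both with $\bar p^2=0$ and with $\bar p^2\neq0$.

The proof needs two lemmas. We write $y=\rho\theta$, with $\rho=|y|$ and $\theta$ in the unit sphere $\Sigma$ of $\mathbb R^k$. We use the following classical results; see [6] for (T1) and [19] for (T2) and (T3).

- (T1) Alexander's theorem: a smooth $2$-sphere in $S^3$ bounds a smooth ball on each side.
- (T2) The disc theorem: for $j\ge1$, a smooth closed $j$-disc in $S^j$ is carried onto a hemisphere by an ambient isotopy.
- (T3) The relative $h$-cobordism theorem: let $W$ be a compact simply connected smooth cobordism, of dimension at least $6$, between manifolds with boundary $M_-$ and $M_+$. Suppose that both inclusions $M_\pm\subset W$ are homotopy equivalences. Then a product structure $\partial M_-\times[-\varepsilon,\varepsilon]$ on the side boundary extends to a product structure $M_-\times[-\varepsilon,\varepsilon]$ on $W$.

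**Lemma 4** — Let $k\ne5$, and let $g$ be a smooth function on $\Sigma$ with regular value $0$. Suppose that $\{g\le0\}$ and $\{g\ge0\}$ are contractible. Then there is a smooth function $\psi$ on $\mathbb R^k$ without critical points which equals $\omega(\rho\theta):=\rho^2g(\theta)$ for $\rho\ge1$.

PROOF : The function $\omega$ has no critical point other than $0$. By scaling, it suffices to arrange that $\psi=\omega$ outside some ball.

Let $k\le4$. Then $\{g\le0\}$ is a smooth disc. For $k\le3$ this follows from the classification of manifolds of dimension at most two. For $k=4$ its boundary is a $2$-sphere, and (T1) applies.

By (T2), which is not needed for $k=1$, an isotopy carries $g$ to a function having everywhere the same sign as $e^T\theta$, for some unit vector $e$. Linear interpolation between these last two functions keeps $0$ a regular value. We thus obtain a smooth family $g_t$, $0\le t\le1$, with $g_0(\theta)=e^T\theta$ and $g_1=g$, each member having regular value $0$. By compactness, $|g_t|$ is bounded away from zero at the critical points of $g_t$, uniformly in $t$.

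Put $\psi(\rho\theta)=\alpha(\rho)g_{t(\rho)}(\theta)$, with smooth functions $\alpha$ and $t$ chosen as follows. We take $\alpha'>0$, with $\alpha=\rho$ near $0$ and $\alpha=\rho^2$ for $\rho\ge1$. We take $t=0$ for $\rho\le1$ and $t=1$ for large $\rho$, with $\sup\rho|t'|$ small.

Near the origin $\psi=e^Ty$. At any other point where the tangential gradient vanishes, the radial derivative is $\alpha'g_0$ if $\rho\le1$, and $\rho(2g_t+\rho t'\partial_tg_t)$ if $\rho\ge1$. Both are nonzero.

Now let $k\ge6$. Choose $\varepsilon>0$ such that $[-\varepsilon,\varepsilon]$ consists of regular values of $g$, and put
$$W=\{|y|\le1,\ |\omega|\le\varepsilon\},\qquad M_\pm=\{|y|\le1,\ \omega=\pm\varepsilon\}.$$
The set $W$ is star-shaped. Radial projection identifies $M_\pm$ with $\{\pm g\ge\varepsilon\}$, which is diffeomorphic to $\{\pm g\ge0\}$. So $W$, $M_-$ and $M_+$ are all contractible. The side $W\cap\Sigma$ has a product structure whose last coordinate is $g$. By (T3), there is a smooth function $\psi_1:W\to[-\varepsilon,\varepsilon]$ without critical points which equals $\omega$ on $\partial W$.

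On $M_\pm$, the gradients of $\psi_1$ and $\omega$ are positive multiples of one another. On the side, they have the same nonzero tangential component. Hence their convex combinations are bounded away from zero near $\partial W$. Also $|\psi_1-\omega|=O(\operatorname{dist}(\cdot,\partial W))$.

Choose a smooth logarithmic cutoff $\chi$ which is $0$ near $\partial W$ and $1$ outside a thin neighbourhood of $\partial W$, with $|\nabla\chi|\operatorname{dist}(\cdot,\partial W)$ uniformly small. Then $\omega+\chi(\psi_1-\omega)$ is smooth and has no critical point in $W$. Extend it by $\omega$. □

**Lemma 5** — Let $\varphi$ and $k$ be as in Theorem 4, and suppose that both links are contractible. Then there is a $C^1$ function $\Gamma$ on $\mathbb R\times\mathbb R^k$ such that

- $\Gamma(0,y)=\varphi(y)$ near $y=0$;
- $\nabla_1\Gamma<0$ everywhere;
- $(0,0)$ is the only zero of $\nabla_2\Gamma$ with $x\ge0$.

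PROOF : After rescaling we may take $r_0=1$. Let $\omega$ and $\psi$ be given by Lemma 4 for $g=\varphi|_\Sigma$. Choose smooth functions of $\tau\ge0$ as follows:

- $\chi_0$ has values in $[0,1]$, equals $1$ on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$;
- $\chi_1$ is nondecreasing, vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$;
- $\chi_2$ is nonincreasing with values in $[1,2]$, is constant on $[0,\frac18]$ and has $\chi_2'\le-1$ on $[\frac14,\frac12]$.

For $0<\sigma\le\frac12$ and $|y|\le1$, evaluate these functions at $\tau=\rho/\sigma$, and define
$$F_\sigma(y)=\begin{cases}\psi(8y/\sigma),&\tau\le\frac14,\\[2pt] (64\tau^2\chi_0+1-\chi_0)\,\varphi\big((\chi_0+(1-\chi_0)\rho)\theta\big),&\tau\ge\frac18.\end{cases}$$
The formulas agree on the overlap, so $F_\sigma(y)$ is smooth in $(\sigma,y)$. For $\tau\ge\frac12$ we have $F_\sigma=\varphi$. For $\tau\le1$ the chain rule gives, uniformly,
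$$F_\sigma=O(1),\qquad|\nabla F_\sigma|+|\partial_\sigma F_\sigma|=O(1/\sigma). \tag{9}$$

Consider the points with $\frac14\le\tau\le\frac12$ at which the tangential gradient of $F_\sigma$ vanishes. By (1), $F_\sigma\ne0$ at these points. So $\sigma|\partial_\rho F_\sigma/F_\sigma|$ is bounded on them, locally uniformly in $\sigma$. Choose a smooth nonincreasing function $N(\sigma)\ge1/\sigma$ which exceeds this quantity at all these points, and put
$$\kappa=\chi_1+(1-\chi_1)e^{-N(\sigma)\chi_2},\qquad G_\sigma=\kappa F_\sigma .$$
Then $\kappa>0$ and $\partial_\rho\kappa\ge0$. The function $G_\sigma$ has no critical point in the unit ball, as we check in three regions.

- For $\tau\le\frac18$, $\kappa$ is constant in $y$, and $\psi$ has no critical point.
- For $\frac18\le\tau\le\frac14$ or $\tau\ge\frac12$, a critical point would give $\nabla F_\sigma=\lambda y$ with $\lambda F_\sigma\le0$. Here $F_\sigma$ is a positive multiple of $\omega$ or equals $\varphi$. This contradicts (1), which holds also for $\omega$ by Euler's identity.
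- For $\frac14\le\tau\le\frac12$, a critical point would have zero tangential gradient and $\sigma|\partial_\rho F_\sigma/F_\sigma|=\sigma\,\partial_\rho\kappa/\kappa\ge N$. This contradicts the choice of $N$.

The difference
$$R_\sigma=G_\sigma-\varphi=(1-\chi_1)(e^{-N\chi_2}F_\sigma-\varphi)$$
vanishes for $|y|\ge\sigma$. As $\sigma\to0$, we have $\varphi=o(\sigma)$ and $\nabla\varphi=o(1)$ on $|y|\le\sigma$. Also $Ne^{-N}/\sigma\le N^2e^{-N}\to0$. Therefore (9) gives, uniformly in $y$,
$$|R_\sigma|+|\nabla R_\sigma|=o(1),\qquad|\partial_\sigma R_\sigma|\le o(1)+O(|N'|e^{-N}).$$

Introduce the parameter $x=\sigma+2e^{-N(\sigma)/2}$. It tends to $0$ with $\sigma$, and $dx/d\sigma=1+|N'|e^{-N/2}$. Hence $\partial_xR_{\sigma(x)}\to0$ uniformly as $x\downarrow0$. It follows that, for small $x_0>0$,
$$\Gamma_0(x,y)=\begin{cases}G_{\sigma(x)}(y)-x,&0<x<x_0,\\ \varphi(y)-x,&x\le0\end{cases}$$
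is $C^1$ for $x<x_0$ and $|y|<1$, with $\partial_x\Gamma_0<0$. To obtain $\Gamma$, compose $\Gamma_0$ with diffeomorphisms $\mathbb R\to(-\infty,x_0)$ and $\mathbb R^k\to\{|y|<1\}$ which are the identity near the origin. □

PROOF OF THEOREM 4 : Lemma 3 shows that (III) implies (I), and Theorem 2 shows that (I) implies (II). These two implications hold also for $k=5$.

Suppose that (III) fails, and take $\Gamma$ from Lemma 5. Let $n=1$, $X=\mathbb R_+$, $C=\{0\}$ and $D=\{0\}$.

First take $K=\Gamma$ and $Y=\mathbb R^k$, with any splitting into blocks. Then $Y^*=\{0\}$, so the origin is the only feasible point of (MP). Here $\bar p=0$ and (H2)(b) holds.

Next take $m=k+1$ and $y=(y',y_m)$, with $y_m$ in the second block. Let $Y=\mathbb R^k\times\mathbb R_+$ and $K=\Gamma(x,y')-y_m$. The feasible points are given by $x=0$, $y'=0$, $y_m\le0$, and on them $P=-y_m$. So the origin is optimal, $\bar p^2\ne0$ and $E=\{y_m=0\}$.

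In both examples the reduced function is of type $\varphi$. In both, (MD) is infeasible because $q=\nabla_1K<0$ everywhere. Thus (II) fails. □

The next result shows that Lemma 3(ii) is the weakest sufficient condition that involves only the Hessian of the reduced function. This is so in every dimension, even for polynomial kernels and nonnegative orthants.

**Proposition 1** — Let $H_0$ be a singular symmetric $k\times k$ matrix. There are pairs with polynomial kernels, nonnegative orthants as cones, $C=\{0\}$ and $D=\{0\}$, having the following property. A locally optimal solution $(\bar x,\bar y,0)$ of (MP) satisfies (H2) and has reduced Hessian $H_0$, but is not feasible for (MD). Both $\bar p^2=0$ and $\bar p^2\ne0$ occur.

PROOF : Choose a unit vector $e$ with $H_0e=0$, and put
$$\Gamma(x,y)=\tfrac12y^TH_0y+(e^Ty)^3+x\,e^Ty-\tfrac12x.$$
Since $H_0y\perp e$, for $x\ge0$ we have $\sqrt2\,|\nabla_2\Gamma|\ge|H_0y|+3(e^Ty)^2+x$. Hence, near the origin,
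$$\Gamma+|\nabla_2\Gamma|\ge0\qquad(x\ge0). \tag{10}$$

Let $a=(2,\dots,2)\in\mathbb R^k$. Take either $K=\Gamma(x,y-a)$ and $\bar y=a$, or $K=\Gamma(x,y'-a)-y_m$ and $\bar y=(a,0)$, with $y_m$ in the second block. At feasible points near $(0,\bar y,0)$, the first $k$ coordinates of $y$ exceed $1$ and $p\ge0$. So in both cases
$$P\ge K+y^Tp\ge\Gamma+|\nabla_2\Gamma|\ge0=P(0,\bar y,0). \tag{11}$$
Thus the feasible point $(0,\bar y,0)$ is locally optimal. It satisfies (H2)(b), and its reduced Hessian is $H_0$. However, $\nabla_1K(0,\bar y)=-\frac12<0$. □

## 5. SPECIAL CASES

(i) Let the cones be nonnegative orthants, and let $C=C_1\times C_2$, $D=D_1\times D_2$ and $K=f(x^1,y^1)+g(x^2,y^2)$. Then (MP) and (MD) are the programs of Yang, Teo and Yang [20]. We read their constraint (8) as referring to the second block, as it does in their weak duality proof; by (6), our dual point satisfies it under either reading.

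Under the hypotheses of [20, Theorem 2], $\bar p^2\ne0$, and the reduced Hessian is the direct sum of a nonsingular matrix and a restriction of a definite one. So Lemma 3(ii) and Theorem 2 give their result. The last assertion of Theorem 2 can be combined with any sufficient condition for weak duality, including $F$-convexity conditions. Taking $C=\{0\}$ and $D=\{0\}$ gives the pair of [5], and deleting one block gives the pairs of [15].

(ii) Let $K$ be any $C^1$ kernel such that $K(\bar x,\cdot)$ has a Hessian $H$ at $\bar y$. Then (H1) and (H2) both follow from the single condition
$$\det\begin{pmatrix}H&\bar\nu\\ \bar\nu^T&0\end{pmatrix}\ne0.$$
Indeed, this says that $\bar\nu\ne0$ and that the form $H$ is nondegenerate on $\bar\nu^\perp$. The matrix $H$ itself may be indefinite or singular.

In the setting of (i), suppose that the Hessian of $f$ in $y^1$ is nonsingular and that of $g$ in $y^2$ is negative definite. Then the assumption $\nabla_2g\ne\bar z^2$ of [20] can be deleted, because (H2)(c) holds whenever it fails.

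(iii) If $\Phi$ is strictly pseudoconcave at $\bar y$, then $\bar y$ is a strict maximizer of $\Phi|_E$. So (H1) holds, and so does (a) or (c) of (H2). The same is true in the setting of (i) if $f(\bar x^1,\cdot)$ is strictly concave and $g(\bar x^2,\cdot)-(\cdot)^T\bar z^2$ is strictly pseudoconcave at $\bar y^2$. In these cases neither second derivatives nor a condition on the slack are required.

(iv) Suppose that the reduced function is analytic, and that its first nonconstant Taylor form $\omega$ has even degree $j$ and no critical point except $0$. Then (H1) holds in every dimension.

To see this, note first that $\bar y$ is an isolated critical point, hence tame. The functions $\rho^{-j}(\Phi(\bar y+\rho\theta)-\Phi(\bar y))$ converge smoothly to $\omega$ on the unit sphere of $E-\bar y$, so the links are diffeomorphic to those of $\omega$. The antipodal map acts freely on the links of $\omega$. Their Euler characteristics are therefore even, and they are not contractible. The case $j=2$ is that of a nonsingular reduced Hessian.

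(v) Forms of odd degree can also be essential. Take nonnegative orthants, $C=\{0\}$, $D=\{0\}$, $n=1$, $y^1=y_1$ and $y^2=(y_2,y_3)$. With $\xi=y_1-2$ and $\eta=y_2-2$, let
$$K=\Gamma-y_3,\qquad\Gamma=2x+x\xi+\xi^3-3\xi\eta^2.$$
For $x\geq 0$ we have $|\nabla_2\Gamma|\ge3(\xi^2+\eta^2)-x$, so (10) holds. By (11), the point $\bar x=0$, $\bar y=(2,2,0)$, $\bar z=0$ is locally optimal.

This kernel couples the two blocks and is not concave in $y$, and its Hessian in $y$ vanishes at the solution. Nevertheless Theorem 2 applies, since $\bar p^2\ne0$ and each link of $\xi^3-3\xi\eta^2$ consists of three arcs. In contrast, each link of $\xi^3+\eta^3$ is a single arc. For that reduced function, Theorem 4 produces a solvable primal problem whose dual is infeasible.

## REFERENCES

1. R. P. Agarwal, I. Ahmad, S. K. Gupta and N. Kailey, *Abstr. Appl. Anal.*, **2011** (2011), Article 103597.
2. I. Ahmad, *New Zealand J. Math.*, **34** (2005), 1–9.
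3. I. Ahmad, K. Verma and S. Al-Homidan, *Symmetry*, **12** (2020), Article 274.
4. M. S. Bazaraa and J. J. Goode, *Operations Research*, **21** (1973), 1–9.
5. S. Chandra, I. Husain and Abha, *Opsearch*, **36** (1999), 165–71.
6. J. Cerf, *Sur les difféomorphismes de la sphère de dimension trois* $(\Gamma_4=0)$, Lecture Notes in Math. 53, Springer (1968).
7. G. B. Dantzig, E. Eisenberg and R. W. Cottle, *Pacific J. Math.*, **15** (1965), 809–12.
8. M. Degiovanni and S. Lancelotti, *Differential Integral Equations*, **8** (1995), 981–92.
9. W. S. Dorn, *J. Operations Research Society of Japan*, **2** (1960), 93–97.
10. R. Dubey, R. Kumar, K. Alam, L. N. Mishra and V. N. Mishra, *Yugoslav J. Oper. Res.*, **32** (2022), 189–202.
11. H. King, *Compositio Math.*, **34** (1977), 285–88.
12. S. Łojasiewicz, *Ensembles semi-analytiques*, I.H.É.S. (1965).
13. A. Marino and G. Prodi, *Boll. Un. Mat. Ital.* (4), **11** (1975), suppl., 1–32.
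14. J. Milnor, *Singular Points of Complex Hypersurfaces*, Princeton University Press (1968).
15. B. Mond and M. Schechter, *Bull. Austral. Math. Soc.*, **53** (1996), 177–88.
16. B. Mond and T. Weir, in *Generalized Concavity in Optimization and Economics* (S. Schaible and W. T. Ziemba, Editors), Academic Press (1981), 263–80.
17. M. Reeken, *Manuscripta Math.*, **7** (1972), 387–411.
18. R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).
19. C. T. C. Wall, *Differential Topology*, Cambridge University Press (2016).
20. X. M. Yang, K. L. Teo and X. Q. Yang, Mixed symmetric duality in nondifferentiable mathematical programming, *Indian J. Pure Appl. Math.*, **34** (2003), 805–15.
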